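# Generic Minimal Realization of Hidden Markov Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Ge, Kakade and Dahleh proved that, for almost every Hidden Markov Model (HMM) with $k$ states and $d$ letters, a minimal quasi-HMM realization and a minimal HMM realization can be computed efficiently from the probabilities of strings of length $2n+1$, once $n>8\lceil\log_d k\rceil$. This paper gives a short, self-contained proof that works whenever $d^n\ge k$. We write one minor of the Hankel matrix as a product and check each factor separately. The only construction needed is the machine in which state $i$ emits $i \bmod d$ and moves to $\lfloor i/d\rfloor$. The proof uses no concentration inequality, no de Bruijn sequence and no uniqueness theorem for tensors.

## I. Introduction

### A. Background

A Hidden Markov Model describes a random sequence of letters by a finite list of parameters. The realization problem asks for the reverse step: from finitely many probabilities of the sequence, build a smallest model that reproduces all of them.

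Let $\{y_t:t\in\mathbb Z\}$ be the output of a stationary HMM with $k$ states and $d\ge2$ letters, and let $\mathcal P^{(N)}$ be the table of probabilities of its strings of length $N$. Two questions arise.

1. **(Informational complexity)** For which $N$ does $\mathcal P^{(N)}$ determine a minimal model?
2. **(Computational complexity)** Can that model be found in time polynomial in $d$ and $k$?

The main theorem of Huang, Ge, Kakade and Dahleh [1, Theorems 1 and 3] answers both questions outside a set of parameters of measure zero. It says that $N=2n+1$ with $n>8\lceil\log_d k\rceil$ suffices, for quasi-HMM realizations and for HMM realizations alike. Its authors conjectured that $n\ge\log_d k$ is enough. We give an elementary proof of the theorem under this weaker condition. As in that theorem, the input probabilities are exact. The separate results of [1] on sampling error and on singular transition matrices are not our subject.

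### B. Organization

Section II fixes the definitions. Section III treats quasi-HMM realizations. The algorithm is classical [2], [3], and the whole difficulty is to show that a $d^n\times d^n$ Hankel matrix $H$ generically has rank $k$. As in Allman, Matias and Rhodes [4], one does this by finding parameters at which a minor is nonzero. Their example uses the identity transition matrix and needs $\binom{n+d-1}{d-1}\ge k$. The two proofs of a logarithmic window that we know both use a cycle through the $k$ states.

- In [1], the columns of the observation matrix are random unit vectors. The rank is controlled by a tail bound on the sphere, a Chernoff bound and Gershgorin's theorem. The estimates are carried out for $d\ge2+(8e)^2$.
- Sharan, Kakade, Liang and Valiant [5] label the cycle by a de Bruijn sequence, so that different states emit different strings. This is the simplest earlier argument we know, and the closest to ours. It already reaches the window $2\lceil\log_d k\rceil+1$, so we do not claim that bound as new. For general $k$ it needs a cyclic word of length exactly $k$ whose $k$ windows are distinct, which exists by a theorem of Lempel [6]. As noted in [5], random labels can be used instead, at the cost of a collision estimate and a longer window.

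We keep from [5] the idea of a deterministic example whose states emit different strings, but we give up the cycle. A cycle has to certify the past and the future at the same time, and this is what makes its labels hard to choose. We show that the past follows from the future by reversing time on the whole parameter space. The example then need not be recurrent or invertible, and each state can simply spell out its own digits. Klep and Špenko [7] used a related indexing of coordinates by words, in a more involved construction, to show that short words in generic unconstrained matrices span the matrix algebra.

Section IV treats HMM realizations. Both [1] and [5] decompose a third order tensor and appeal to Kruskal's theorem [8]. We instead diagonalize one $k\times k$ matrix formed from the quasi-HMM realization. This device is known: see Chang [9], Mossel and Roch [10], Hsu, Kakade and Zhang [11, Appendix C], and Schönhuth [12]. We include its short proof.

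All proofs are in Appendix A. Beyond basic linear algebra, they use only the two textbook facts in Appendix B.

## II. Minimal Realization Problem Formulation

### A. Preliminaries on HMMs

We number states and letters from zero, and write $[m]=\{0,\dots,m-1\}$. The all ones vector is $\mathbf e$. A string $a=(a_1,\dots,a_n)\in[d]^n$, when used as a matrix index, is identified with the integer

$$a_1+a_2d+\dots+a_nd^{n-1}\in[d^n]. \tag{1}$$

An HMM of order $k$ is given by column stochastic matrices $Q\in\mathbb R^{k\times k}$ and $O\in\mathbb R^{d\times k}$. In state $x_t=i$ it emits $y_t=j$ with probability $O_{j,i}$ and, independently, moves to $x_{t+1}=i'$ with probability $Q_{i',i}$. The state $x_t$ has a stationary distribution $\pi=Q\pi$. We put $\Pi=\operatorname{Diag}(\pi)$ and $D_j=\operatorname{Diag}(O_{j,0},\dots,O_{j,k-1})$, so that $\sum_jD_j=I$.

Let $\Theta$ be the set of all pairs $(Q,O)$. As coordinates on $\Theta$ we use the entries outside the last rows of $Q$ and $O$. The terms "polynomial" and "measure zero" refer to these coordinates. Let $\Theta^\circ$ be the set of pairs with all entries positive. Its complement in $\Theta$ has measure zero.

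On $\Theta^\circ$ the distribution $\pi$ is unique and positive. Read backwards in time, the model is the HMM $(\widetilde Q,O)$, where

$$\widetilde Q=\Pi Q^\top\Pi^{-1}.$$

The matrix $\widetilde Q$ is positive and column stochastic, and $\widetilde Q\pi=\pi$. Reversing it therefore gives back $Q$. Hence *time reversal $(Q,O)\mapsto(\widetilde Q,O)$ is a bijection of $\Theta^\circ$*.

### B. Problem formulations

**Definition 1 (Quasi-HMM realization).** A quasi-HMM realization of order $r$ of a stationary process consists of $u,v\in\mathbb R^r$ and $A^{(j)}\in\mathbb R^{r\times r}$, $j\in[d]$, such that for all strings

$$\mathbb P(y_1=l_1,\dots,y_m=l_m)=u^\top A^{(l_m)}\cdots A^{(l_1)}v,$$

and such that $u^\top\sum_jA^{(j)}=u^\top$ and $\sum_jA^{(j)}v=v$. For invertible $T$, the tuple $(T^\top u,\ T^{-1}v,\ T^{-1}A^{(j)}T)$ is again a realization, and we call it *equivalent* to the first.

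To list the factors in the opposite order, as in [1, Definition 1], transpose the matrices and exchange $u$ and $v$.

**Definition 2 (HMM realization).** An HMM realization of a process is a stationary HMM whose output has the law of that process.

A realization of either kind is *minimal* if no realization of that kind has smaller order. Every HMM realization gives a quasi-HMM realization of the same order:

$$u=\mathbf e,\qquad v=\pi,\qquad A^{(j)}=QD_j. \tag{2}$$

The problem is to compute minimal realizations of both kinds from $\mathcal P^{(N)}$. Throughout, $N=2n+1$ with $n\ge1$.

## III. Minimal Quasi-HMM Realization

### A. Algorithm

Write $\mathbf y_s^t$ for the letters from time $s$ to time $t$, read in that direction. Thus $\mathbf y_{-1}^{-n}=(y_{-1},\dots,y_{-n})$. The table $\mathcal P^{(N)}$ determines the $d^n\times d^n$ matrices

$$H_{a,b}=\mathbb P\big(\mathbf y_0^{n-1}=a,\ \mathbf y_{-1}^{-n}=b\big),\qquad
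H^{(j)}_{a,b}=\mathbb P\big(\mathbf y_1^{n}=a,\ y_0=j,\ \mathbf y_{-1}^{-n}=b\big).$$

The following is the algorithm analyzed in [1]. A dagger denotes the pseudo-inverse.

> **Algorithm 1: Minimal quasi-HMM realization**
>
> *Input:* $H$ and $H^{(j)}$, $j\in[d]$.
>
> 1. Compute the SVD $H=U_H\Sigma V_H^\top$, keeping only the nonzero singular values. Put $U=U_H\Sigma^{1/2}$ and $V=V_H\Sigma^{1/2}$.
> 2. Return $\widehat u=U^\top\mathbf e$, $\ \widehat v=V^\top\mathbf e$ and $\widehat A^{(j)}=U^\dagger H^{(j)}(V^\dagger)^\top$.

**Lemma 1 (Correctness of Algorithm 1).** *Every quasi-HMM realization has order at least $\operatorname{rank}H$. If one has order equal to $\operatorname{rank}H$, then it is minimal, and Algorithm 1 returns a realization equivalent to it.*

### B. Generic analysis of the window size

**Lemma 2 (Generic rank).** *If $d^n\ge k$, then $H$ has rank $k$ for almost all $(Q,O)\in\Theta$.*

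The example behind the lemma is the *digit machine*:

$$\text{state } i \text{ emits } i\bmod d \text{ and moves to state } \lfloor i/d\rfloor. \tag{3}$$

Started at $i$, it prints the base $d$ digits of $i$, least significant first. For $d=2$, $k=6$ and $n=3$, the six states print $000,\ 100,\ 010,\ 110,\ 001,\ 101$.

The machine is absorbed at state $0$, so its stationary output is constant and its own matrix $H$ has rank one. This does no harm. The leading $k\times k$ minor of $H$ is a product of four factors, shown in (7) below, and different factors may be tested at different points. The digit machine handles the factor for the future, time reversal then handles the factor for the past, and the other two are trivial.

**Theorem 1 (Window size for quasi-HMM realization).** *Let $d\ge2$ and $k\ge1$. There is a set $\mathcal E\subset\Theta$ of measure zero with the following properties.*

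1. *If $d^n\ge k$, then for every HMM in $\Theta\setminus\mathcal E$, Algorithm 1 returns a minimal quasi-HMM realization, and its order is $k$.*
2. *If, for a given $n$, the matrix $H$ has rank $k$ for even one HMM in $\Theta$, then the conclusion of part 1 holds for that $n$.*
3. *If $d^n<k$, then Algorithm 1 fails for every HMM in $\Theta\setminus\mathcal E$.*

Parts 1 and 2 contain the two parts of [1, Theorem 1]. Part 3 shows that the window is the shortest possible for this algorithm.

## IV. Minimal HMM Realization

### A. Algorithm

When $H$ has rank $k$, Algorithm 1 returns the realization (2) in an unknown basis. In the original basis the matrices $Q^{-1}A^{(j)}=D_j$ are diagonal, so that basis can be found by computing eigenvectors.

> **Algorithm 2: Minimal HMM realization**
>
> *Input:* the output of Algorithm 1.
>
> 1. Put $S=\sum_j\widehat A^{(j)}$ and $B^{(j)}=S^{-1}\widehat A^{(j)}$.
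> 2. Let the columns of $W$ be a basis of eigenvectors of $B^{(0)}$, scaled so that $\widehat u^\top W=\mathbf e^\top$.
> 3. Return $\widehat Q=W^{-1}SW$ and $\widehat O_{j,i}=[W^{-1}B^{(j)}W]_{i,i}$.

**Lemma 3 (Correctness of Algorithm 2).** *Consider a stationary HMM $(Q,O)$ of order $k$. Suppose that $H$ has rank $k$, that $Q$ is invertible, and that $O_{0,0},\dots,O_{0,k-1}$ are distinct. Then Algorithm 2 returns $(Q,O)$ up to a relabeling of the states. Moreover, every stationary HMM of order at most $k$ with the same table $\mathcal P^{(N)}$ is a relabeling of $(Q,O)$.*

### B. Identifiability and complexity

**Theorem 2 (Window size for HMM realization).** *Let $d\ge2$ and $k\ge1$. For all $(Q,O)\in\Theta$ outside a set of measure zero, and all $n$ with $d^n\ge k$, Algorithms 1 and 2 compute a minimal HMM realization from $\mathcal P^{(2n+1)}$. Up to relabeling, this realization is $(Q,O)$, and it is the only minimal one.*

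This contains [1, Theorem 3].

**Remark 1 (Running time).** As in [1], we count exact arithmetic operations and standard matrix decompositions. Put $M=d^n\ge k$. Together the two algorithms use one SVD of size $M$, one eigendecomposition of size $k$, and $\mathcal O(dM^3)$ further operations. The least admissible $n$ has $M\le dk$, and the choice $n=8\lceil\log_dk\rceil+1$ has $M\le d(dk)^8$. In both cases the cost is polynomial in $d$ and $k$.

## V. Conclusion

Strings of logarithmic length suffice for almost all HMMs because $k$ states can be named with $\lceil\log_dk\rceil$ digits, and a machine with $k$ states can print the name of its initial state. Time reversal and linear algebra give the rest. The argument is qualitative. It does not bound the smallest nonzero singular value of $H$, on which the sample complexity depends; see [1] and [5] for that question.

## Appendix A. Proofs

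**(Proof of Lemma 1)**

Given a realization $(u,v,A^{(j)})$ of order $r$, define $E,F\in\mathbb R^{d^n\times r}$ by their rows:

$$E_{a,:}=u^\top A^{(a_n)}\cdots A^{(a_1)},\qquad F_{b,:}=\big(A^{(b_1)}\cdots A^{(b_n)}v\big)^\top. \tag{4}$$

Definition 1 gives

$$H=EF^\top,\qquad H^{(j)}=EA^{(j)}F^\top,\qquad E^\top\mathbf e=u,\qquad F^\top\mathbf e=v. \tag{5}$$

In particular $r\ge\operatorname{rank}H$.

Suppose that $r=\operatorname{rank}H$. Since $H=EF^\top=UV^\top$, the columns of $E$ and the columns of $U$ are two bases of the column space of $H$. So $U=ET$ with $T$ invertible, and cancelling $E$ gives $V^\top=T^{-1}F^\top$. By (5), $H^{(j)}=U(T^{-1}A^{(j)}T)V^\top$. As $U$ and $V$ have full column rank, the output of Algorithm 1 is

$$\widehat A^{(j)}=T^{-1}A^{(j)}T,\qquad \widehat u=T^\top E^\top\mathbf e=T^\top u,\qquad \widehat v=T^{-1}F^\top\mathbf e=T^{-1}v.\qquad\blacksquare$$

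**(Proof of Lemma 2)**

Let $E(Q,O)$ be the matrix $E$ of (4) for the realization (2). Its entry $(a,i)$ is the probability that the HMM, started in state $i$, emits $a$ as its first $n$ letters. This is a polynomial on all of $\Theta$, and it does not involve $\pi$. Let $\Delta(Q,O)$ be the determinant of the first $k$ rows of $E(Q,O)$, in the order (1). These rows exist because $d^n\ge k$.

Let $(Q,O)\in\Theta^\circ$. The event $\{x_0=i,\ x_{-1}=i'\}$ has probability $[Q\Pi]_{i,i'}$. Given this event, the strings $\mathbf y_0^{n-1}$ and $\mathbf y_{-1}^{-n}$ are independent. The first is emitted by $(Q,O)$ started at $i$, and the second by $(\widetilde Q,O)$ started at $i'$. Hence

$$H=E(Q,O)\;Q\,\Pi\;E(\widetilde Q,O)^\top. \tag{6}$$

So $\operatorname{rank}H\le k$, and the leading $k\times k$ minor of $H$ equals

$$\Delta(Q,O)\cdot\det Q\cdot\det\Pi\cdot\Delta(\widetilde Q,O). \tag{7}$$

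Each factor is rational on $\Theta^\circ$ by Lemma 5, and none vanishes identically there:

- The digit machine (3), started at $i$, emits the string with index $i$. The first $k$ rows of its matrix $E$ thus form the identity, and $\Delta=1$ at this point of $\Theta$. By continuity, $\Delta\ne0$ at nearby points of $\Theta^\circ$.
- Likewise, $\det Q\ne0$ near $Q=I$.
- $\det\Pi>0$ throughout $\Theta^\circ$.
- Time reversal is a bijection of $\Theta^\circ$, so $\Delta(\widetilde Q,O)$ takes the same set of values on $\Theta^\circ$ as $\Delta(Q,O)$.

By Lemma 4, each factor is nonzero almost everywhere, and therefore so is the minor (7). $\blacksquare$

**(Proof of Theorem 1)**

Let $\mathcal E$ be the union of $\Theta\setminus\Theta^\circ$ and the exceptional sets of Lemma 2, over the countably many $n$ with $d^n\ge k$. It has measure zero. Part 1 follows by applying Lemma 1 to the realization (2).

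For part 2, a $d^n\times d^n$ matrix of rank $k$ has $d^n\ge k$, so part 1 applies. For part 3, the output has order at most $d^n<k$, while the minimal order is $k$ by part 1. $\blacksquare$

**(Proof of Lemma 3)**

By Lemma 1 applied to (2), there is an invertible $T$ with $\widehat A^{(j)}=T^{-1}QD_jT$ and $\widehat u^\top=\mathbf e^\top T$. Since $\sum_jD_j=I$, we get

$$S=T^{-1}QT,\qquad B^{(j)}=T^{-1}D_jT. \tag{8}$$

The diagonal entries of $D_0$ are distinct, so the eigenvectors of $B^{(0)}$ are the columns of $T^{-1}$, up to order and scale. Since $\widehat u^\top T^{-1}=\mathbf e^\top$, the scaling in Step 2 is possible, and it forces $W=T^{-1}P$ for a permutation matrix $P$. Thus $W^{-1}SW=P^\top QP$ and $W^{-1}B^{(j)}W=P^\top D_jP$. The output is $(P^\top QP,\ OP)$, a relabeling of $(Q,O)$.

Now let $(Q',O')$ be a stationary HMM of order at most $k$ with the same table $\mathcal P^{(N)}$. It has the same matrices $H$ and $H^{(j)}$. By Lemma 1, its order is $k$, and the same output of Algorithm 1 is equivalent to its realization (2). As in (8), $Q'$ is similar to $S$, so it is invertible. Then $D_0'$ is similar to $B^{(0)}$, so its diagonal entries are distinct. The previous paragraph therefore applies to $(Q',O')$ as well, and one output of Algorithm 2 is a relabeling of both models. $\blacksquare$

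**(Proof of Theorem 2)**

Add to the set $\mathcal E$ of Theorem 1 the zeros of the nonzero polynomial

$$\det Q\cdot\prod_{i<i'}(O_{0,i}-O_{0,i'}).$$

The enlarged set has measure zero by Lemma 4, and Lemma 3 applies outside it. So the algorithms return $(Q,O)$ up to relabeling, and there is no other HMM realization of order at most $k$. $\blacksquare$

## Appendix B. Auxiliary Lemmas

A function is *rational on $\Theta^\circ$* if it is a quotient of two polynomials whose denominator has no zero in $\Theta^\circ$.

**Lemma 4 (Zero sets).** *A nonzero real polynomial vanishes only on a set of measure zero. Hence a function that is rational on $\Theta^\circ$, and not identically zero there, is nonzero almost everywhere.*

*Proof.* Use induction on the number of variables. View the polynomial as a polynomial in its last variable. Its leading coefficient is nonzero for almost all values of the other variables, and for such values there are finitely many roots. Fubini's theorem gives the first claim. For the second, apply the first to the numerator. $\blacksquare$

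**Lemma 5 (Stationary distribution).** *The entries of $\pi$ and of $\widetilde Q$ are rational on $\Theta^\circ$.*

*Proof.* For a positive stochastic matrix $Q$, the solutions of $Qz=z$ are the multiples of the positive vector $\pi$, by Perron's theorem. Put $G=I-Q+\mathbf e\mathbf e^\top$, so that $G\pi=\mathbf e$. If $Gz=0$, then multiplying by $\mathbf e^\top$ gives $\mathbf e^\top z=0$. Hence $Qz=z$, and so $z=0$. Thus $G$ is invertible, and Cramer's rule shows that $\pi=G^{-1}\mathbf e$ is rational. Since $\pi$ is positive, $\widetilde Q=\Pi Q^\top\Pi^{-1}$ is rational too. $\blacksquare$
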